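# Lower bounds for inner convex approximation methods with applications in green communications

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound from below the number of iterations that inner convex approximation methods need to minimize the energy of a MIMO interference network under rate constraints. Consider first $M\ge2$ users with $M$ antennas, signal-to-noise ratio $S$, and rate targets $\ln S+O(1)$. For almost all channels and large $S$, a method started near prescribed feasible beamformers needs $\Omega(\sqrt S)$ iterations to reach a fixed accuracy, whatever its surrogates. The bound becomes $\Omega(S/\ln S)$ for exact subproblems, standard step-size rules and a fixed modulus of strong convexity. For two users and low enough initial powers, an explicit majorization scheme needs $O(S)$ iterations. We then construct networks with $I$ users, at most two antennas, and channels, budgets and targets from a fixed finite set, on which every inner approximation method needs $2^{2^{\Omega(I)}}$ iterations from a given starting point, although the Mangasarian–Fromovitz condition holds everywhere. For such data this doubly exponential growth is optimal.

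**Keywords** Feasible method · Inner convex approximation · Iteration complexity · Lower bounds · Green communications

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60 · 90C90

## 1 Introduction

We study the number of iterations that feasible methods need on the problem

$$
\begin{array}{ll}
\underset{Q=(Q_1,\dots,Q_I)}{\text{minimize}} & E(Q)\triangleq\displaystyle\sum_{i=1}^I\frac{\mu_i\operatorname{tr}Q_i+P_{c,i}}{W_i\,r_i(Q)}\\[2mm]
\text{s.t.} & r_i(Q)\ge\bar r_i,\quad Q_i\succeq0,\quad \operatorname{tr}Q_i\le P_i,\qquad i=1,\dots,I,
\end{array}\tag{P}
$$

where $Q_i$ is the transmit covariance of user $i$ in an interference network and $r_i$ is its rate. Facchinei, Lampariello and Scutari [6] treat (P) as the main application of their INner Convex Approximation (INCA) framework. Each iteration minimizes a strongly convex surrogate over a convex subset of the feasible region and moves towards the minimizer. Their convergence theory is asymptotic, and their experiments show that a good surrogate can outperform a poor one by a wide margin. We ask how much can be gained by choosing the surrogates as well as possible.

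The INCA idea goes back to [11] and was developed, among others, in [3, 4]; see [16] for related methods in energy efficiency. Upper complexity bounds are available under uniform constraint qualifications [15]. The known lower bounds are of different kinds. Oracle bounds [5, 8] hide the problem from the algorithm, whereas a surrogate may use all the data of (P). The worst-case examples in [1, 7] concern a particular algorithm. NP-hardness results for interference networks [13] concern global solutions and do not count local iterations. Slow convergence of iterative beamforming at high signal-to-noise ratio (SNR) has been observed numerically, see e.g. [14], but we know of no proof that it is unavoidable for all surrogates.

Closest in spirit to our work are [9] and [2]. They count the segments of polygonal paths that descend along a valley or follow a central path. We borrow this viewpoint. Our second construction also uses repeated squaring, familiar from Khachiyan's example in semidefinite programming, see [12].

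We obtain three results.

(a) For almost all channels in networks with as many antennas as users, and targets $\ln S+O(1)$ at SNR $S$, every INCA method started near prescribed beamformers needs $\Omega(\sqrt S)$ iterations. With exact subproblems, the step-size rules of [6] and a fixed modulus of strong convexity, it needs $\Omega(S/\ln S)$.

(b) In the worst case, the number of iterations is doubly exponential in $I$, even with bounded channels, budgets and targets, two antennas, and a constraint qualification at every feasible point.

(c) One explicit scheme matches the second bound in (a) up to the factor $\ln S$, for two users and low enough initial powers. It also matches (b) up to the constant in the top exponent, for rational data from a fixed finite set.

Section 2 fixes the notation, and Sect. 3 describes the class of methods. Results (a), (b) and (c) are proved in Sects. 4, 5 and 6.

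## 2 Background material

### 2.1 Rates and energies

Let $H_{ij}$ be the channel from transmitter $j$ to receiver $i$, and let the noise power be $s=1/S\le1$. Set

$$
R_i=s\,\mathrm{Id}+\sum_{j\ne i}H_{ij}Q_jH_{ij}^H,\qquad T_i=R_i+H_{ii}Q_iH_{ii}^H,\qquad r_i=\ln\frac{\det T_i}{\det R_i}.
$$

Using natural logarithms only rescales the rates and the objective of [6]. We assume $\mu_i,W_i,P_i,\bar r_i>0$ and $P_{c,i}\ge0$. We write $f_i=\mu_i\operatorname{tr}Q_i+P_{c,i}$ and $E_i=f_i/(W_ir_i)$.

The semidefiniteness and trace constraints define a convex set $\mathcal K$. The feasible set of (P) is $\mathcal Q$ and its optimal value is $E_{\min}$. Tuples of matrices carry the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. A dot denotes the derivative in a direction $\dot Q$.

### 2.2 Optimality conditions and constraint qualifications

A point $Q\in\mathcal Q$ is *stationary* if

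$$0\in\nabla E(Q)-\sum_i\lambda_i\nabla r_i(Q)+N_{\mathcal K}(Q)$$

for some $\lambda\ge0$ supported on the active rate constraints. The Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at $Q$ if the same inclusion without $\nabla E$ forces $\lambda=0$.

To quantify both notions, let $\mathcal D(Q)$ be the compact convex set of directions

$$
\dot Q_j=A_jQ_j+Q_jA_j^H+C_j,\qquad \|A_j\|_2\le1,\quad 0\preceq C_j\preceq s\,\mathrm{Id}.\tag{1}
$$

Such a direction changes the precoders and adds a covariance of the size of the noise. These directions generate the tangent cone to the semidefiniteness constraints. Consider the linearized constraints with slack $m$:

$$
r_i+\dot r_i\ge\bar r_i+m,\qquad \operatorname{tr}(Q_i+\dot Q_i)\le P_i-m\qquad\text{for all } i.\tag{2}
$$

**Definition 1** The criticality measure $\chi(Q)$ is the maximum of $-\dot E/E$ over the $\dot Q\in\mathcal D(Q)$ that satisfy (2) with $m=0$. The modulus $m(Q)$ is the largest $m\in[0,1]$ for which some $\dot Q\in\mathcal D(Q)$ satisfies (2).

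The measure $\chi$ vanishes at stationary points. By separation, the MFCQ holds at $Q$ if and only if $m(Q)>0$, and in that case $\chi(Q)=0$ implies stationarity.

**Remark 1** Proposition 8(i) of [6] states that the MFCQ holds throughout $\mathcal Q$. This needs a restriction on the data, since it fails for a single scalar link whose target equals its capacity. We verify the MFCQ directly wherever we claim it.

## 3 Outline of the approach

At an iterate $Q^\nu$, the framework of [6] forms a convex set $\tilde{\mathcal Q}(Q^\nu)\subseteq\mathcal Q$ containing $Q^\nu$. It also forms a differentiable surrogate $\tilde E(\bullet;Q^\nu)$, strongly convex with modulus $c_{\tilde E}$, whose gradient at $Q^\nu$ is $\nabla E(Q^\nu)$. It computes an exact or approximate minimizer $Y^\nu\in\tilde{\mathcal Q}(Q^\nu)$ of the surrogate and sets

$$
Q^{\nu+1}=Q^\nu+\gamma^\nu(Y^\nu-Q^\nu),\qquad\gamma^\nu\in(0,1].\tag{3}
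$$

Most of our arguments use only one feature of this scheme.

**Definition 2** A sequence (3) is an *inner sequence* if every segment $[Q^\nu,Y^\nu]$ lies in $\mathcal Q$.

This places no restriction on the information or the computation used to choose $Y^\nu$. We also allow a generous notion of success.

**Definition 3** A point $Q\in\mathcal Q$ is *$\varepsilon$-acceptable* if $\chi(Q)\le\varepsilon$, or $Q$ is within distance $\varepsilon$ of a stationary point, or $E(Q)\le(1+\varepsilon)E_{\min}$.

In both constructions, the rate constraints keep some covariances close to rank one. The average of two rank-one matrices with different ranges has rank two, so a feasible segment can turn a beam only slightly. In Sect. 4 the closeness to rank one comes from the SNR. In Sect. 5 it is produced by the other users.

## 4 Almost all channels at high SNR

### 4.1 Assumptions

Let $I=M\ge2$, let all $H_{ij}$ be $M\times M$, and let $P_i=1$. Prescribe a unit beam vector for each transmitter. After unitary changes of coordinates, all these vectors equal $e_1$. Nearby beams are $u_j=(1,z_j)$ with $z_j\in\mathbb C^{M-1}$, and we write $z=(z_1,\dots,z_M)$.

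**Assumption N**

(N1) For every $i$, the vectors $H_{i1}e_1,\dots,H_{iM}e_1$ are linearly independent.

For $z$ near $0$ there is then a unit vector $w_i(z)$ orthogonal to all $H_{ij}u_j$, $j\ne i$. It can be chosen as a smooth function of $(z_j)_{j\ne i}$. Set $a_i(z)=|w_i^HH_{ii}u_i|^2$, and let $g_{ij}(z)$ consist of the last $M-1$ entries of $H_{ij}^Hw_i$.

(N2) For every $j$, the vectors $g_{ij}(0)$, $i\ne j$, form a basis of $\mathbb C^{M-1}$.

(N3) The real gradients $\nabla a_1(0),\dots,\nabla a_M(0)$ are linearly independent.

**Proposition 1** *Assumption N holds for Lebesgue almost all channels, hence with probability one under Rayleigh fading.*

*Proof* Condition N1 involves only the first columns of the channels and holds almost everywhere. Fix such columns, and with them the vectors $w_i(0)$. The $g_{ij}(0)$ are then surjective real-linear images of disjoint groups of the remaining entries, so N2 holds almost everywhere.

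Let $J_{ij}$ be the derivative of $a_i$ at $0$ with respect to the real part of the first entry of $z_j$. The off-diagonal entries of $J$ do not involve the columns $H_{kk}e_2$. The diagonal entry

$$J_{ii}=2\operatorname{Re}\big(\overline{w_i^HH_{ii}e_1}\;w_i^HH_{ii}e_2\big)$$

is a nonzero linear function of $H_{ii}e_2$. Thus $\det J$ is a nonzero polynomial in these columns, and N3 follows from Fubini's theorem. □

Fix powers $\bar p_i\in(0,1]$ and numbers $0<\kappa_i<\bar p_ia_i(0)$, and set

$$
\bar r_i=\ln(\kappa_iS),\qquad \bar Q_i=\bar p_i\,e_1e_1^H.\tag{4}
$$

Only $S$ varies in this section. The letters $c,C$ denote positive constants that may depend on all the other data.

### 4.2 Main lower bound

**Theorem 1** *Under Assumption N and (4), there are $c,\varepsilon_0,S_0>0$ such that the following holds for $S\ge S_0$. The point $\bar Q$ is feasible. If an inner sequence satisfies $\|Q^0-\bar Q\|\le\varepsilon_0$ and $Q^N$ is $\varepsilon_0$-acceptable, then:*

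*(i) we have*

$$N\ge\sum_{\nu<N}\gamma^\nu\ge c\sqrt S;$$

*(ii) if, in addition, $\langle\nabla E(Q^\nu),Q^{\nu+1}-Q^\nu\rangle\le0$ for all $\nu<N$, then*

$$
N\ge\frac{cS}{\ln S+V_N},\qquad\text{where}\quad V_N\triangleq\sum_{\nu<N}\|Q^{\nu+1}-Q^\nu\|^2.
$$

The proof needs four lemmas, in which $S$ is always taken large enough. A matrix $Q_j\succeq0$ with $p_j\triangleq(Q_j)_{11}>0$ has a unique representation

$$
Q_j=p_j\,u_ju_j^H+s\operatorname{diag}(0,B_j),\qquad u_j=(1,z_j),\quad B_j\succeq0,
$$

in which $sB_j$ is a Schur complement. We use $(p,z,B)$ as coordinates and define the leakage

$$\ell_i(z,B)=\sum_{j\ne i}g_{ij}(z)^HB_j\,g_{ij}(z).$$

Choose $\delta_0>0$ so that, for $|z|\le\delta_0$, the independence in N1 and N2 persists and $a_i(z)\le\frac32a_i(0)$. Let $p_*=\min_i\kappa_i/(2a_i(0))$. For $\delta\le\delta_0$, set

$$
\Omega=\{Q\in\mathcal Q:\ |z|\le\delta,\ \ p_j\ge p_*/2\ \text{ for all } j\}.
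$$

**Lemma 1** *Uniformly for $p_j\in[p_*/2,1]$, $|z|\le\delta_0$ and bounded $B\succeq0$,*

$$
r_i=\ln S+\ln\big(p_ia_i(z)\big)-\ln\big(1+\ell_i(z,B)\big)+O(s).\tag{5}
$$

*The first derivatives of the remainder in $(p,z,B)$ are also $O(s)$. On $\Omega$ we have $\|B\|\le C$ and $p_j\ge p_*$.*

*Proof* Write $R_i=F_i+sX_i$, where $F_i=\sum_{j\ne i}p_jH_{ij}u_ju_j^HH_{ij}^H$ and $X_i\succ0$. The matrix $F_i$ has rank $M-1$, and its adjugate is $d_iw_iw_i^H$ with $d_i\ge c$.

As a polynomial in $s$, $\det(F_i+sX_i)$ has nonnegative coefficients and no constant term. Its linear coefficient is $d_iw_i^HX_iw_i=d_i(1+\ell_i)$. Hence $\det T_i$ and $s^{-1}\det R_i$ are polynomials in $s$ and the real coordinates of $(p,z,B)$. Their values at $s=0$ are $d_ip_ia_i$ and $d_i(1+\ell_i)$, both bounded away from zero. This proves (5) and the claim on derivatives.

On $\mathcal K$ we have $\det T_i\le C$. On $\Omega$, therefore,

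$$\kappa_iS\le e^{r_i}\le \frac{CS}{d_i(1+\ell_i)}.$$

So all $\ell_i$ are bounded, and N2 bounds $B$. Now (5) gives $p_ia_i(z)\ge\kappa_i-O(s)$, whence $p_i\ge p_*$. □

By (4) and (5), $\bar Q\in\Omega$.

**Lemma 2** *If $\delta$ is small enough, independently of $S$, then every $Q\in\Omega$ satisfies $\chi(Q)\ge c$, $m(Q)\ge c$ and $E(Q)\ge(1+c)E_{\min}$.*

*Proof* By N3 there is a direction $\zeta$ along which every $\ln a_i$ has derivative $4$ at $z=0$. Take $\delta$ so small that these derivatives are at least $3$ for $|z|\le\delta$, and that $4\delta|\zeta|\le1$. At $Q\in\Omega$ consider the direction

$$\dot p=-p,\qquad\dot z=\zeta,\qquad\dot B=-\Theta B.$$

Since $B$ is bounded, the Cauchy–Schwarz inequality gives $\dot\ell_i\le C\sqrt{\ell_i}-\Theta\ell_i$. This is at most $\frac12$ for a large constant $\Theta$. By (5),

$$
\dot r_i\ge-1+3-\tfrac12-O(s)\ge1,\qquad
\operatorname{tr}\dot Q_j\le-p_j+2p_j|z_j||\zeta_j|\le-p_*/2.
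$$

Consequently $\dot E/E\le-c$.

Let $U_j=\begin{pmatrix}1&0\\z_j&\mathrm{Id}\end{pmatrix}$, so that $Q_j=U_j\operatorname{diag}(p_j,sB_j)U_j^H$. Then $\dot Q_j=A_jQ_j+Q_jA_j^H$ with the bounded matrix

$$A_j=\dot U_jU_j^{-1}-\tfrac12U_j\operatorname{diag}(1,\Theta\,\mathrm{Id})U_j^{-1}.$$

A fixed positive multiple of $\dot Q$ thus lies in $\mathcal D(Q)$, which proves the first two claims.

For the third, put $\pi_i(z)=\kappa_i(1+|z_i|^2)/a_i(z)$. Fix a small positive multiple $z^*$ of $\zeta$, and numbers $\pi_i^*$, with

$$\pi_i(z^*)<\pi_i^*<\pi_i(0)<1.$$

By (5), the rank-one point with beams $z^*$ and traces $\pi_i^*$ is feasible. Reduce $\delta$ so that $\pi_i(z)\ge\pi_i^*+c$ for $|z|\le\delta$. On $\Omega$, (5) gives $\operatorname{tr}Q_i\ge\pi_i(z)-O(s)$. All rates at both points equal $\ln S+O(1)$, and the claim follows. □

We fix such a $\delta$ from now on.

**Lemma 3** *Let $Q\in\Omega$ have $|z|\le\delta/2$, and let $Q(t)=(1-t)Q+tQ'$ be feasible for $t\in[0,1]$. Then $Q(t)\in\Omega$ and $|z(t)-z|\le Ct/\sqrt S$ for all $t\in[0,1]$.*

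*Proof* Suppose first that the segment lies in $\Omega$. Put $\alpha=(1-t)p_j$, $\alpha'=tp_j'$ and $\Delta z_j=z'_j-z_j$. Expanding $\alpha u_ju_j^H+\alpha'u_j'u_j'^H$ around the weighted mean of $u_j$ and $u_j'$ gives $p_j(t)=\alpha+\alpha'$ and

$$
z_j(t)=z_j+\frac{\alpha'}{\alpha+\alpha'}\Delta z_j,\qquad
B_j(t)=(1-t)B_j+tB_j'+S\frac{\alpha\alpha'}{\alpha+\alpha'}\Delta z_j\Delta z_j^H.\tag{6}
$$

At $t=\frac12$, Lemma 1 yields $S|\Delta z|^2\le C$. The estimate then follows from the first formula in (6).

In general, let $\tau\le1$ be maximal with $Q([0,\tau])\subseteq\Omega$, and apply the above to $[Q,Q(\tau)]$. We get $|z(\tau)|<\delta$ and $p_j(\tau)\ge p_*$. So $Q(\tau)$ is interior to $\Omega$ relative to $\mathcal Q$, and $\tau=1$. □

The next lemma shows that turning a beam lowers the energy by more than the gradient predicts. A descent method has only a limited amount of energy to spend in this way.

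**Lemma 4** *In the setting of Lemma 3, let $\Delta Q=Q'-Q$ and $\omega=\|\Delta Q\|^2+|\Delta z|+s$. Then*

$$
cS|\Delta z|^2\le(\ln S)^2\big[E(Q)-E(Q')+\langle\nabla E(Q),\Delta Q\rangle\big]+C\omega.\tag{7}
$$

*Proof* Differentiating along the segment at $t=0$, we obtain from (6)

$$\dot p=\Delta p,\qquad \dot z=O(|\Delta z|),\qquad \dot B_j=\Delta B_j+Sp_j'\Delta z_j\Delta z_j^H.$$

These velocities are bounded, by Lemmas 1 and 3. Define

$$
y_i=\frac{\ell_i(z,\Delta B)}{1+\ell_i(z,B)},\qquad
\beta_i=\frac{S\sum_{j\ne i}p_j'|g_{ij}(z)^H\Delta z_j|^2}{1+\ell_i(z,B)}.
$$

We have $c\le1+y_i\le C$, and N2 gives $\sum_i\beta_i\ge cS|\Delta z|^2$. By (5),

$$
\begin{aligned}
\dot r_i&=\Delta p_i/p_i-y_i-\beta_i+O(|\Delta z|+s),\\
\Delta r_i&=\ln(1+\Delta p_i/p_i)-\ln(1+y_i)+O(|\Delta z|+s).
\end{aligned}
$$

Since $y_i-\ln(1+y_i)\ge cy_i^2$ and $|\Delta p_i|\le\|\Delta Q\|$, it follows that

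$$
\Delta r_i-\dot r_i\ge\beta_i+cy_i^2-C\omega,\qquad(\Delta r_i)^2\le C(y_i^2+\omega).\tag{8}
$$

As $f_i$ is affine, we have the identity

$$
W_i(\Delta E_i-\dot E_i)=-\frac{f_i}{r_i^2}(\Delta r_i-\dot r_i)+\frac{f_i(\Delta r_i)^2}{r_i^2r_i'}-\frac{\Delta f_i\,\Delta r_i}{r_ir_i'}.
$$

Here $c\le f_i\le C$, and $r_i$ and $r_i'=r_i(Q')$ equal $\ln S+O(1)$. Thus (8) gives

$$
(\ln S)^2(\Delta E_i-\dot E_i)\le-c(\beta_i+y_i^2)+C\omega+\frac{Cy_i^2}{\ln S}+C\sqrt\omega\,|y_i|.
$$

For large $S$ the right-hand side is at most $-c\beta_i+C\omega$. Summing over $i$ proves (7). □

*Proof of Theorem 1* For small $\varepsilon_0$ we have $Q^0\in\Omega$ and $|z^0|\le\delta/4$.

Consider a point of $\Omega$ with $|z|\le\delta/2$. It has $p_j\ge p_*$, so all feasible points within a fixed distance of it lie in $\Omega$. By Lemma 2, it is not $\varepsilon_0$-acceptable if $\varepsilon_0$ is small.

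By Lemma 3 there is therefore a first index $K\le N$ with $|z^K|>\delta/2$, and $Q^0,\dots,Q^K\in\Omega$. Moreover,

$$
\delta/4\le\Lambda\triangleq\sum_{\nu<K}|z^{\nu+1}-z^\nu|\le\frac C{\sqrt S}\sum_{\nu<K}\gamma^\nu,
$$

which proves (i).

For (ii) we may assume $K\le S$. Sum (7) over the first $K$ steps, and use the descent hypothesis and $E(Q^0)\le C/\ln S$. The Cauchy–Schwarz inequality gives

$$
\frac{S\Lambda^2}{K}\le S\sum_{\nu<K}|z^{\nu+1}-z^\nu|^2\le C(\ln S+V_N+\Lambda+1).
$$

Dividing by $\Lambda^2$ and using $\Lambda\ge\delta/4$, we get $S/K\le C(\ln S+V_N)$. □

### 4.3 Consequences for the step-size rules

**Corollary 1** *In Theorem 1, let the sequence be generated by the framework of [6], with surrogates that may depend on $S$. As $S\to\infty$, the following hold.*

*(a) Suppose the subproblems are solved exactly and $c_{\tilde E}\ge(\ln S)^{-2}$. If $\gamma^\nu\le c_{\tilde E}/L_{\nabla E}$, with $L_{\nabla E}$ a Lipschitz constant of $\nabla E$, or if the Armijo rule with a fixed parameter $\alpha$ is used, then $N=\Omega(S/\ln S)$.*

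*(b) For any fixed square-summable sequence of step-sizes, $N=\Omega(S)$.*

*(c) For the rule $\gamma^0=1$, $\gamma^{\nu+1}=\gamma^\nu(1-\alpha\gamma^\nu)$ with fixed $\alpha\in(0,1)$, used in the experiments of [6], $N\ge\exp(\Omega(\sqrt S))$.*

*Proof* (a) Exact minimization gives $\langle\nabla E(Q^\nu),Y^\nu-Q^\nu\rangle\le-c_{\tilde E}\|Y^\nu-Q^\nu\|^2$, see [6, Lemma 2]. Each step therefore lowers $E$ by at least $\alpha c_{\tilde E}\|Q^{\nu+1}-Q^\nu\|^2$. For the first rule this follows from the descent lemma, with $\alpha=\frac12$. Hence $V_N\le E(Q^0)/(\alpha c_{\tilde E})=O(\ln S)$, and Theorem 1(ii) applies.

(b) Apply the Cauchy–Schwarz inequality to Theorem 1(i).

(c) We have $1/\gamma^{\nu+1}\ge1/\gamma^\nu+\alpha$, so $\sum_{\nu<N}\gamma^\nu\le1+\alpha^{-1}\ln(1+\alpha N)$. Now use Theorem 1(i). □

**Remark 2** The direction in Lemma 2 raises every rate and lowers every power. Bound (i), for reaching a neighborhood of a stationary point, thus also holds for power minimization and for weighted sum-rate maximization over $\mathcal Q$.

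## 5 A doubly exponential lower bound

We now set $S=1$ and let the number of users grow.

**Theorem 2** *There is an absolute constant $\varepsilon_0>0$ such that, for every $n\ge3$, there are an instance of (P) with $I=4n+6$ users and a point $Q^0\in\mathcal Q$ with the following properties.*

*(i) Every terminal has at most two antennas. The channel entries are integers of modulus at most $5$, $e^{\bar r_i}\in\{2,5\}$, and $2P_i\in\{1,\dots,34\}$. Moreover, $\mu_i=P_{c,i}=1$ and $W_i\in\{1,I\}$.*

*(ii) The MFCQ holds at every feasible point.*

*(iii) If an inner sequence starts at $Q^0$ and $Q^N$ is $\varepsilon_0$-acceptable, then*

$$N\ge\sum_{\nu<N}\gamma^\nu\ge2^{2^n}/24.$$

### 5.1 The network

Channels that are not mentioned are zero. Targets are $\ln2$ unless stated otherwise.

1. *Beam users* $k=0,\dots,n$ have covariance $\begin{pmatrix}a_k&z_k\\\bar z_k&b_k\end{pmatrix}$, direct channel $(1,1)$, budget $5/2$ and target $\ln5$. Their rate constraint is $a_k+b_k+2\operatorname{Re}z_k\ge4$.

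2. *Relays* $k=0,\dots,n$ have scalar power $q_k\le8$ and direct channel $(1,0)^T$. Relay $k$ hears the first antenna of beam user $k$ through $(5,2)^T$. Its rate constraint is
$$q_k\ge\psi(a_k)\triangleq1+\frac{25a_k}{1+4a_k}.$$
Note that $\psi<8$.

3. The *rotor* has covariance $\begin{pmatrix}a&z\\\bar z&b\end{pmatrix}$, direct channel $(1,0)$ and budget $2$. Thus $a\ge1$ and $a+b\le2$.

4. The *probe* is a scalar link with gain $1$ and budget $6$. It hears the rotor through $(1,1)$, so its noise plus interference is $1+a+b+2\operatorname{Re}z\in[1,5]$.

5. There is one *monitor* for each of the following inequalities:
$$
\begin{array}{lll}
(\mathrm L_{-1})&4b_0\le2,&\\
(\mathrm L_k)&16b_{k+1}+a_k+b_k-2\operatorname{Re}z_k\le16,&0\le k<n,\\
(\mathrm U_k)&a_{k+1}+q_k+b_k\le8,&0\le k<n,\\
(\mathrm U_n)&a-\dfrac{|z|^2}{1+b}+q_n+b_n\le\dfrac{15}2.&
\end{array}
$$

A monitor has one transmit antenna and disturbs nobody. Its rate constraint requires its power to be at least one plus the left-hand side. Its budget is one plus the right-hand side.

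All monitors but the last are scalar links with gain $1$. They hear beam users through $(0,2)$, $(0,4)$, $(1,-1)$, $(1,0)$ or $(0,1)$, and relays with gain $1$. The monitor $(\mathrm U_n)$ has direct channel $(1,0)^T$ and hears the rotor through the identity. On its first antenna it also hears relay $n$ and the second antenna of beam user $n$, with gain $1$. Its inequality results from taking a Schur complement.

The probe has $W_i=1$, and all other users have $W_i=I$.

### 5.2 Analysis

Put $x_k=\sqrt{a_k}-1$. Direct computation gives

$$
\psi\big((1+x)^2\big)+(1-x)^2=7-G(x),\qquad G(x)\triangleq\frac{x^2(6-4x^2)}{5+8x+4x^2},\tag{9}
$$

and $x^2/2\le G(x)\le6x^2/5$ on $[0,\frac12]$.

Feasibility implies $\sqrt{a_k}+\sqrt{b_k}\ge2$. We call beam user $k$ *extremal* if equality holds. Its covariance is then $(1+x_k,1-x_k)^T(1+x_k,1-x_k)$.

**Lemma 5** *Let $\delta=2\cdot4^{-2^n}$. Every feasible point satisfies $0<x_k\le2^{-2^k}$ and $1-2\delta\le|z|\le1$. There is a feasible point $Q^0$ with $z=\mathrm i$.*

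*Proof* By $(\mathrm L_{-1})$, $b_0<1$. If $b_k<1$, then $a_k>1$, so

$$a_k+b_k-2\operatorname{Re}z_k\ge(\sqrt{a_k}-\sqrt{b_k})^2>0,$$

and $(\mathrm L_k)$ gives $b_{k+1}<1$. Hence all $x_k$ are positive.

The budget gives $x_k<1$, and therefore $b_k\ge(1-x_k)^2$. Using the budget again, $2+2x_k^2\le5/2$, that is, $x_k\le\frac12$. By (9), $q_k+b_k\ge7-G(x_k)$. For $k<n$, $(\mathrm U_k)$ now yields $2x_{k+1}\le G(x_k)$, so $x_{k+1}\le x_k^2$.

For $k=n$ we obtain

$$a-\frac{|z|^2}{1+b}\le\frac12+\delta.$$

Since $|z|^2\le ab\le1$, the left-hand side is at least $1/(1+b)$. So $1+b\ge2-4\delta$, and

$$|z|^2\ge(1+b)(\tfrac12-\delta)\ge(1-2\delta)^2.$$

To construct $Q^0$, take extremal beam users with $x_0=\frac13$ and $x_{k+1}=x_k^2/5$. Let $q_k=\psi(a_k)$, $a=b=1$ and $z=\mathrm i$, and give full power to the monitors and the probe. Then $(\mathrm L_{-1})$ and $(\mathrm U_n)$ hold. The remaining monitors require

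$$
2x_{k+1}+x_{k+1}^2\le G(x_k),\qquad2x_{k+1}-x_{k+1}^2\ge x_k^2/4,\tag{10}
$$

and both inequalities are satisfied. □

**Lemma 6** *The MFCQ holds throughout $\mathcal Q$.*

*Proof* Write each rate constraint in the form of Sect. 5.1, as required signal minus signal $\le0$. At active points this changes its gradient by a positive factor. Suppose that nonzero multipliers violate the MFCQ. Then each user's variable minimizes, over its factor of $\mathcal K$, the linear function given by the corresponding partial gradient of the weighted sum of constraints.

A monitor with a positive multiplier must use full power, so its inequality is tight. The multiplier of the probe vanishes, because its constraint is inactive at full power. Relay $k$ has a positive multiplier if and only if $(\mathrm U_k)$ does: otherwise we would have $q_k=0$, or $q_k=8$ with its constraint active. The constraints of the beam users and of the rotor are inactive when their signals are maximal. Hence some monitor has a positive multiplier.

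Beam user $k$ minimizes, over its factor of $\mathcal K$ intersected with its own linear rate constraint, a function

$$\alpha a_k+\beta b_k+\theta(a_k+b_k-2\operatorname{Re}z_k),\qquad\alpha,\beta,\theta\ge0.$$

If $\alpha+\beta>0$, this user is extremal. Otherwise, replacing $z_k$ by $\sqrt{a_kb_k}$ and scaling the matrix down would lower the function. In particular, if $(\mathrm U_k)$ has a positive multiplier, then beam user $k$ is extremal and

$$q_k+b_k=7-G(x_k).\tag{11}$$

Let $k$ be the largest index of a monitor with a positive multiplier.

Suppose $k=n$, and put $\rho=|z|/(1+b)\in(0,1)$. The rotor minimizes

$$a'+\rho^2b'-2\rho\operatorname{Re}(z'\bar z/|z|)$$

subject to semidefiniteness, $a'\ge1$ and $a'+b'\le2$. This function is at least $(\sqrt{a'}-\rho\sqrt{b'})^2\ge(1-\rho)^2$. The last value is attained, and only with $a'=b'=|z'|=1$. Thus $a=b=|z|=1$. Tightness of $(\mathrm U_n)$ and (11) give $G(x_n)=0$, contrary to Lemma 5.

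Suppose $k<n$. Beam user $k+1$ minimizes $\alpha a_{k+1}+\beta b_{k+1}$, where $\alpha$ comes from $(\mathrm U_k)$ and $\beta$ from $(\mathrm L_k)$, with $\alpha=0$ if $k=-1$. It is extremal, and $x_{k+1}$ minimizes $\alpha(1+x)^2+\beta(1-x)^2$ over $|x|\le\frac12$. There are three cases.

- If $\beta=0$, then $x_{k+1}=-\frac12$, contrary to Lemma 5.
- If $\alpha=0$, then $x_{k+1}=\frac12$. This contradicts Lemma 5 for $k\ge0$, and the tightness of $(\mathrm L_{-1})$ for $k=-1$.
- If $\alpha,\beta>0$, then by (11) both inequalities in (10) are tight. Since $G(x_k)\ge x_k^2/2$, we get $2+x_{k+1}\ge2(2-x_{k+1})$. Hence $x_{k+1}\ge\frac23$, again a contradiction. □

*Proof of Theorem 2* Only (iii) remains. The energy is bounded on $\mathcal Q$ by an absolute constant. The power of the probe lies in $[1,6]$, so the derivative of its energy with respect to its interference is at least a positive absolute constant.

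Let $Q$ be feasible with $|z-\mathrm i|\le\frac12$. In (1), take $A_j=\operatorname{diag}(\mathrm i,0)$ for the rotor, and all other matrices zero. Then $\dot z=\mathrm iz$. No trace changes, and no rate changes except that of the probe, whose interference has derivative $-2\operatorname{Im}z\le-1$. Hence $\chi(Q)$ is at least a positive absolute constant. Likewise, replacing $z$ by $-|z|$ preserves feasibility and lowers $E$ by at least a positive absolute constant.

For small $\varepsilon_0$, therefore, no feasible point with $|z-\mathrm i|\le\frac14$ is $\varepsilon_0$-acceptable. A segment in the annulus $1-2\delta\le|z|\le1$ has length at most $4\sqrt\delta\le6\cdot2^{-2^n}$. Thus

$$\tfrac14<|z^N-z^0|\le6\cdot2^{-2^n}\sum_{\nu<N}\gamma^\nu.\qquad\square$$

## 6 Approximations that nearly attain the bounds

### 6.1 A majorization scheme

We keep the concave rate minorants of [6],

$$
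\tilde r_i(Y;Q)=\ln\det T_i(Y)-\ln\det R_i(Q)-\operatorname{tr}\big[R_i(Q)^{-1}(R_i(Y)-R_i(Q))\big],
$$

and set $\tilde{\mathcal Q}(Q)=\{Y\in\mathcal K:\tilde r_i(Y;Q)\ge\bar r_i\text{ for all }i\}$. Let $\varphi_i(t)=t^{-2}$ for $t\ge\bar r_i$, continued by its tangent to the left. Define

$$
\tilde E(Y;Q)=\sum_i\frac{E_i(Q)}2\left[\frac{f_i(Y)^2}{f_i(Q)^2}+r_i(Q)^2\varphi_i\big(\tilde r_i(Y;Q)\big)\right]+E(Q)\|Y-Q\|^2.
$$

This function is strongly convex with modulus $2E_{\min}$ and agrees with $E$ to first order at $Q$. The inequality $2uv\le u^2+v^2$ gives

$$
E(Y)+E(Q)\|Y-Q\|^2\le\tilde E(Y;Q)\qquad\text{on }\tilde{\mathcal Q}(Q).\tag{12}
$$

We consider (3) with exact subproblems and unit steps:

$$
Q^{\nu+1}=\operatorname{argmin}\{\tilde E(Y;Q^\nu):Y\in\tilde{\mathcal Q}(Q^\nu)\}.\tag{13}
$$

These steps satisfy the descent hypothesis of Theorem 1(ii), and (12) gives $V_N\le\ln(E(Q^0)/E_{\min})$.

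**Theorem 3** *Let the numbers of antennas, $\|H_{ij}\|_2$, $P_i$ and $1/\bar r_i$ be at most $h$. There is $c>0$, depending only on $h$, such that the iterates (13) satisfy*

$$
E(Q^{\nu+1})\le\left(1-\frac{c\,m(Q^\nu)\min\{1,\chi(Q^\nu)\}^2}{I^2S}\right)E(Q^\nu).
$$

*Proof* Constants in this proof depend only on $h$. Write $Q=Q^\nu$, $m=m(Q)$ and $\varepsilon=\min\{1,\chi(Q)\}$.

From $\bar r_i\le Sh^2\operatorname{tr}Q_i$ we get $s\le C\operatorname{tr}Q_i$, so $|\dot f_i|\le Cf_i$ on $\mathcal D(Q)$. A direction that satisfies (2) has $-\dot r_i\le r_i$, and hence $\dot E/E\le C_1$ for some $C_1\ge1$.

Combine the directions attaining $\chi(Q)$ and $m$ with weights $1-\theta$ and $\theta=\varepsilon/(4C_1)$. The result is a direction (1) that satisfies (2) with slack $\theta m$ and has $\dot E/E\le-\varepsilon/2$. Follow the curve

$$
Y_j(t)=(\mathrm{Id}+tA_j)Q_j(\mathrm{Id}+tA_j)^H+tC_j=Q_j+t\dot Q_j+t^2A_jQ_jA_j^H\succeq0.
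$$

We have $\|T_i^{-1/2}H_{ij}Q_j^{1/2}\|_2\le1$ and $\|T_i^{-1/2}\|_2\le\sqrt S$. Thus $X_i=T_i^{-1/2}\dot T_iT_i^{-1/2}$ has norm at most $CI\sqrt S$. The same argument applies to $R_i$, so $|\dot r_i|\le CI\sqrt S$.

Now $T_i(Y(t))\succeq T_i+t\dot T_i$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. The second-order term in the linearized part of $\tilde r_i$ is at most $CISt^2$. For $0\le t\le c/(I\sqrt S)$ we therefore have

$$
\tilde r_i(Y(t);Q)\ge r_i+t\dot r_i-CI^2St^2,\qquad
\operatorname{tr}Y_i(t)\le\operatorname{tr}(Q_i+t\dot Q_i)+t^2\operatorname{tr}Q_i.
$$

If $Y(t)\in\tilde{\mathcal Q}(Q)$, these estimates and the bound $(1+x)^{-2}\le1-2x+Cx^2$ for $|x|\le\frac12$ give

$$\tilde E(Y(t);Q)/E(Q)\le1-t\varepsilon/2+CI^2St^2.$$

Take $t=\theta m/(C_2I^2S)$ with $C_2$ large. The slack $t\theta m$ covers the quadratic errors in the constraints, so $Y(t)\in\tilde{\mathcal Q}(Q)$. The last display is then at most $1-t\varepsilon/4$, and (12) and (13) complete the proof. □

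### 6.2 Sharpness in the SNR

In the setting of Sect. 4, $E$ varies by a bounded factor on $\Omega$. By Lemma 2 and Theorem 3, scheme (13) leaves $\Omega$ within $O(S)$ iterations, for every $M$. For two users we can control the whole run.

**Corollary 2** *In the setting of Theorem 1, let $M=2$, let all channels be invertible, and assume $\sum_j\mu_j\bar p_j/W_j<\min_i\mu_i/W_i$. Start (13) at $\bar Q$. For large $S$ and $0<\varepsilon\le\min\{\varepsilon_0,1\}$, the first index $N$ with $\chi(Q^N)\le\varepsilon$ satisfies*

$$cS/\ln S\le N\le CS/\varepsilon^2.$$

*Proof* Let $Q\in\mathcal Q$, and let $\alpha_j\ge\beta_j$ be the eigenvalues of $s\,\mathrm{Id}+Q_j$. The eigenvalues of $R_1$ are within constant factors of $\alpha_2$ and $\beta_2$. The two rate constraints give

$$\kappa_2S\le CS^2\alpha_2\beta_2,\qquad cS\alpha_2\beta_2\le\det T_1\le C.$$

Hence $cs\le\alpha_2\beta_2\le Cs$ and $T_1\succeq c\,\mathrm{Id}$. The same holds with the users exchanged. In particular, $r_i=\ln S+O(1)$ and $\beta_j\le C\sqrt s$.

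The smallest eigenvalue of $T_1$ is at most $C(\alpha_2+\beta_1)$. So $\alpha_2\ge c$ and $\beta_2\le Cs$, and symmetrically for user 1. It follows that $E(\bar Q)/E_{\min}\le C$. In the direction $\dot Q=Q$ we also get

$$\dot r_i=s\,(\operatorname{tr}R_i^{-1}-\operatorname{tr}T_i^{-1})\ge c.$$

If $E(Q)\le E(\bar Q)$, the assumption on $\bar p$ gives $\operatorname{tr}Q_i\le1-c$. A small multiple of $\dot Q=Q$ then shows that $m(Q)\ge c$. Theorem 3 yields the upper bound. Since $V_N\le C$, Theorem 1(ii) yields the lower bound. □

We do not know whether the factor $\ln S$ between these bounds can be removed.

### 6.3 Sharpness in the number of users

We use the following consequence of the main theorem of [10]. Let a compact subset of $\mathbb R^k$, $k\ge2$, be defined by $l$ polynomial equations and non-strict inequalities. Suppose these polynomials and a further polynomial $\Phi$ have integer coefficients of modulus at most $H$ and degree at most an even number $d$. If the minimum of $\Phi$ on the set is positive, then it is at least

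$$\big(2^{4-k/2}\max\{H,2k+2l\}\,d^k\big)^{-k2^kd^k}.$$

**Corollary 3** *Let $S=1$ and let the numbers of antennas be bounded. Let the real and imaginary parts of the channel entries, the $P_i$ and the $e^{\bar r_i}$ belong to a fixed finite set of rationals. Suppose the MFCQ holds throughout $\mathcal Q$. Then, from any feasible point and for any $\varepsilon\in(0,1]$, scheme (13) reaches $\chi\le\varepsilon$ within $2^{2^{O(I)}}\varepsilon^{-2}$ iterations.*

*Proof* On $\mathcal Q$, all rates and traces lie between positive constants, so $E(Q^0)/E_{\min}\le C$. By Theorem 3, it suffices to show that $m(Q)\ge2^{-2^{O(I)}}$. We may assume $m(Q)<1$.

For $(\lambda,\eta)$ in the unit simplex of $\mathbb R^{2I}$, put $G_j=\sum_i\lambda_i\nabla_{Q_j}r_i-\eta_j\mathrm{Id}$. The minimax theorem gives

$$
m(Q)=\min_{\lambda,\eta}\sum_i\Big[\lambda_i(r_i-\bar r_i)+\eta_i(P_i-\operatorname{tr}Q_i)+2\|G_iQ_i\|_*+\operatorname{tr}G_i^+\Big],\tag{14}
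$$

where $\|\cdot\|_*$ is the nuclear norm and $G_i^+$ is the positive part. Set $y_i=e^{r_i-\bar r_i}-1$ and

$$
\Phi=\sum_i\Big[\lambda_iy_i+\eta_i(P_i-\operatorname{tr}Q_i)+\|G_iQ_i\|^2+\|G_i+Z_i\|^2\Big].
$$

Here $Z_i\succeq0$ and $\operatorname{tr}Z_i\le C$, where the integer $C$ is large enough to allow $Z_i=G_i^+-G_i$.

Treat $y_i$, $R_i^{-1}$ and $T_i^{-1}$ as additional variables, tied to $Q$ by polynomial equations. Then $\Phi$ is a polynomial on a compact set with $O(I)$ variables and $O(I)$ constraints. All degrees are bounded. After clearing denominators, all coefficients are integers of size polynomial in $I$.

By (14), $\Phi=0$ would imply $m(Q)=0$, which the MFCQ excludes. The quoted theorem thus gives $\Phi\ge2^{-2^{O(I)}}$.

Finally, take the minimizer in (14) and $Z_i=G_i^+-G_i$. Since $y_i\le C(r_i-\bar r_i)$, we have $\Phi\le C\,m(Q)$ at this point, and the claim follows. □
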